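# Top-Down Variance-Based k-Clustering Is a Constant-Factor Approximation for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When k is large, a k-clustering with small sum-of-squared error is often built top-down: a cluster is chosen and cut in two by a hyperplane, until there are k clusters. On general point sets the approximation ratio of this method is unbounded, even if every cut is an optimum 2-clustering. We give bounds that hold for every k and every dimension d, with constants that depend on neither.

We prove the following, where C denotes an absolute constant.

- Let the data have a log-concave density, for example the uniform density on a convex body. Repeatedly cutting the cluster of largest error by an optimum 2-clustering gives, for every k, at most C times the error of an optimum k-clustering. The same holds for cuts through the centroid perpendicular to the principal axis.
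- For $n\ge(2dk)^C$ independent points from a log-concave density, the method with optimum cuts is, with high probability, within a factor C of the optimum k-clustering of these points.
- For an arbitrary point set in a unit ball, always making the cut that reduces the error most gives mean squared error at most $Ck^{-2/d}(1+\frac2d\log k)^{1+2/d}$. In the worst case no k-clustering does better than a constant times $k^{-2/d}$.

The upper bounds come from one entropy inequality for trees of cuts. The comparison with the optimum also uses the slicing theorem of Klartag and Lehec.

## 1 Introduction

Color quantization and vector quantization require clusterings with hundreds of clusters or more. Hasegawa, Imai, Inaba, Katoh and Nakano [7] gave exact algorithms for small k, including an $O(n^d)$-time algorithm for $k=2$ (see also [8]). They proposed using them inside top-down heuristics for large k. Exact solution for large k remains out of reach, since the problem is W[1]-hard in k already for $d=3$ [1]. Their proposal raises the question studied here: when does solving the small problems well give a good solution of the large one?

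We describe the data by a probability measure $\mu$ on $\mathbb R^d$ with finite second moment. A set of n points is identified with its uniform distribution. A Borel set A has mass $m(A)=\mu(A)$ and centroid $c(A)$. Its error, and its error along a unit vector u, are

$$\mathrm{Error}(A)=\int_A|x-c(A)|^2d\mu,\qquad \mathrm{Error}_u(A)=\int_A\big(u\cdot(x-c(A))\big)^2d\mu .$$

Let $\mathrm{OPT}_k$ be the least total error of a partition into at most k sets.

The *gain* of a division of A into two parts is the resulting decrease of the error, and $g(A)$ is the largest possible gain. A *cut* is a division by a hyperplane into two parts of positive mass. Its *normal gain* is the decrease of the error along the normal of the hyperplane. An optimum clustering exists and is a Voronoi partition generated by its centroids [6, 7]. Hence an optimum 2-clustering of A is a cut with normal gain $g(A)$.

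The top-down method starts with the single cell $\mathbb R^d$ and makes $k-1$ cuts. We write $\mathrm{TD}_k$ for the total error of the result. For $0<\beta\le1$, a run is *β-admissible* if, at every step,

- the chosen cell A has $\mathrm{Error}(A)\ge\beta g(B)$ for all current cells B, and
- the cut has normal gain at least $\beta g(A)$.

Optimum cuts give a 1-admissible run, whether we choose the cell of largest error or the cell of largest gain. This method is known as bisecting k-means. For log-concave data, principal-axis splitting as in [3, 15] is 1/16-admissible, by Lemma 2.2 below.

No ratio can be proved without an assumption on the data. Take W copies of each of $(0,0)$ and $(\varepsilon,0)$, and one copy of each of $(0,1)$ and $(\varepsilon,1)$. For large W the optimum 2-clustering separates the two columns. The top-down 3-clustering then has sum of squares at least $1/2$, while the optimum has at most $\varepsilon^2/2$.

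Top-down methods have long been used in quantization [15, 16, 19]. Nobel [14] proved that the distortion of greedy recursive partitioning tends to zero. Dasgupta and Freund [5] obtained error $k^{-1/O(d)}$ for random projection trees, where d is an intrinsic dimension. Verma, Kpotufe and Dasgupta [18] obtained bounds of this kind for principal-axis and 2-means trees, with extra splits that remove outliers. These bounds leave an unspecified constant in the exponent, so they give no approximation ratio. Greedy insertion of centers attains the order $k^{-2/d}$ under assumptions on the distribution [12], and local search has a constant ratio on all inputs [9], but neither is a top-down method. We know of no earlier ratio for the top-down method that holds for all k and d, even for uniform distributions on convex bodies.

We show that every β-admissible run on log-concave data has a ratio that depends only on β. The plan is to represent each cell by a point from which the cell can nearly be recovered after Gaussian noise is added. The capacity of the Gaussian channel then limits the number of cells with large gain. The difficulty is that these cells may have very little mass and lie close to many earlier cuts, so their own centroids are poor representatives. We use instead a weighted sum of centroids of suitably chosen ancestors.

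## 2 Top-down k-clustering with sum-of-squared error

We begin with notation and some basic relations. Logarithms are natural. The letters C and c denote positive constants that may change from line to line. They may depend on the parameters β and θ, but never on d, k or μ.

For a division of A into $A'$ and $A''$, put

$$w=\frac{m(A')m(A'')}{m(A)},\qquad \Delta=c(A')-c(A''),\qquad \delta=|\Delta| .$$

The error along u decreases by $w(u\cdot\Delta)^2$. The gain is

$$w\delta^2=m(A')|c(A')-c(A)|^2+m(A'')|c(A'')-c(A)|^2. \tag{1}$$

Consequently, for every $B\subset A$,

$$m(B)\,|c(B)-c(A)|^2\le g(A). \tag{2}$$

The right side of (1) can only increase if $c(A)$ is replaced by another point. Applying (2) to both parts of a division of B therefore gives

$$g(B)\le 2g(A)\qquad(B\subset A). \tag{3}$$

Given numbers $\lambda_1\ge\dots\ge\lambda_d>0$, define for $r>0$

$$D(r)=\sum_j\min(\lambda_j,r^2),\qquad R(r)=\frac12\sum_j\log_+\frac{\lambda_j}{r^2},\qquad N(r)=\frac{D(r)}{r^2}.$$

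Let $r_k\in(0,\sqrt{\lambda_1}]$ solve $R(r_k)=\log k$. Then $D(r_k)$ is the distortion-rate function, at rate $\log k$, of a Gaussian with covariance eigenvalues $\lambda_j$ [4]. The nonincreasing function N serves as an effective dimension. Except at finitely many points, $-R'=\frac12N\cdot(\log D)'$. Hence

$$R(r)-R(\rho)\ \ge\ \frac{N(\rho)}2\log\frac{D(\rho)}{D(r)}\qquad(r\le\rho). \tag{4}$$

We call μ log-concave if it has a log-concave density. Marginals and normalized restrictions to convex sets are again log-concave. A real log-concave variable Z with variance $\sigma^2$ has density at most $1/\sigma$ and satisfies $\|Z-\mathbb EZ\|_8\le C\sigma$. See [11] for these facts.

### 2.1 Regular cuts

Let $0<\theta\le1$. A cut of A by a hyperplane H is *θ-regular* if it has the following two properties.

**(R1)** $w\delta^2\ge\theta g(A)$.

**(R2)** If B is contained in one of the two parts, and $c(B)$ is at distance $h\le\theta\delta$ from H, then $m(B)\le wh/(\theta\delta)$.

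Each part has mass greater than w. So (R2) implies that the centroids of both parts are at distance more than $\theta\delta$ from H.

The first lemma applies Hartigan's exchange argument (see [17]) to a whole subset.

**Lemma 2.1** *For any μ, an optimum 2-clustering with positive gain is a 1/32-regular cut.*

Proof. Only (R2) needs proof. Here H is the perpendicular bisector of the two centroids. Let $B\subset A'$ have mass $b>0$, and let $h\le\delta/32$. Since $c(A')$ is at distance $\delta/2$ from H, we have $b<m(A')$.

Move B to $A''$. If the old centroids are kept as centers, the error rises by $2\delta hb$. Replacing the two centers by the new centroids then saves, respectively,

$$\frac{b^2|c(B)-c(A')|^2}{m(A')-b}\ge\frac{b^2\delta^2}{5m(A')},\qquad \frac{b^2|c(B)-c(A'')|^2}{m(A'')+b}\ge\frac{b^2\delta^2}{4(m(A'')+b)}.$$

By optimality, each saving is at most $2\delta hb$. Thus $b\le10m(A')h/\delta$ and $b\le8m(A'')h/\delta+b/4$. As $\min(m(A'),m(A''))\le2w$, we get $b\le22wh/\delta$. □

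For log-concave data, a large normal gain is enough.

**Lemma 2.2** *Let μ be log-concave, let A be convex with positive mass, and put $\Lambda(A)=\max_u\mathrm{Error}_u(A)$.*

*(a) The cut through $c(A)$ with normal u has normal gain at least $\mathrm{Error}_u(A)/16$. Moreover, $\Lambda(A)/16\le g(A)\le\Lambda(A)$.*

*(b) There is $\theta=\theta(\beta)>0$ such that every cut with normal gain at least $\beta g(A)$ is θ-regular, and each of its parts has mass at least $\theta m(A)$ and error at least $\theta\,\mathrm{Error}(A)$.*

Proof. Consider a cut with normal u, whose parts have fractions $p\le q$ of the mass $m=m(A)$. Let $Z=u\cdot(X-c(A))$, where X has law μ conditioned on A, and let $\sigma^2$ be the variance of Z. The normal gain is

$$m\,(\mathbb E[Z\mathbf 1_{A'}])^2/(pq),$$

where $A'$ is the lighter part.

(a) The density bound gives $\mathbb E|Z|\ge\sigma/4$. For the cut at $Z=0$ we have $|\mathbb E[Z\mathbf 1_{A'}]|=\mathbb E|Z|/2$, so the normal gain is at least $m\sigma^2/16$. Conversely, the gain of any division equals the decrease of the error along $\Delta/\delta$, which is at most $\Lambda(A)$.

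(b) By Hölder's inequality, $|\mathbb E[Z\mathbf 1_{A'}]|\le Cp^{3/4}\sigma$. So the normal gain is at most $C\sqrt p\,m\sigma^2$. By (a) it is at least $\beta m\sigma^2/16$. Hence $p\ge c$ and $w\ge cm$.

It follows that $\sigma^2\ge\beta g(A)/m\ge\beta w\delta^2/m\ge c\delta^2$. By the density bound, a set B on one side of H has mean distance at least $\sigma m(B)/(2m)$ from H. This gives (R2) for small θ, and (R1) is immediate.

Finally, suppose a coordinate has variance $s^2$ on A. Conditioned on either part, it has density at most $1/(ps)$, and hence variance at least $p^2s^2/12$. So each part has error at least $p^3\mathrm{Error}(A)/12$. □

A run defines a finite binary tree whose nodes are convex cells. For an internal node v we write $H_v,w_v,\Delta_v,\delta_v$ for the data of its cut. The next lemma limits the total effect of the cuts with small $\delta_v$. Its proof is a stopping argument of John–Nirenberg type.

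**Lemma 2.3** *In a finite tree of θ-regular cuts, for every node A, unit vector u and $s>0$,*

$$\sum_{v\subset A,\ \delta_v\le s}w_v(u\cdot\Delta_v)^2\le\frac{8s^2}{\theta}\,m(A).$$

Proof. Call an internal node *short* if $\delta_v\le s$. Let M be the maximum, over all nodes A, of the left side divided by $m(A)$. We may assume $M>0$. The topmost short nodes inside any node are disjoint, so the maximum is attained at a short node A.

Put $m=m(A)$, $K=\theta^{-1/2}$ and $t_v=u\cdot(c(v)-c(A))$. By (R1), $g(A)\le K^2s^2m/4$. By (2), the topmost nodes inside A with $t_v>Ks$ have total mass at most $m/4$, and so do those with $t_v<-Ks$. The subtrees of all these nodes contribute at most $Mm/2$ to the sum.

Every remaining short node has $|t_v|\le Ks$, and its children have $|t|\le2Ks$. Let φ equal $t^2$ on $[-2Ks,2Ks]$, and continue it outside this interval by its tangent lines. For a node v with children $v',v''$, the quantity

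$$m(v')\varphi(t_{v'})+m(v'')\varphi(t_{v''})-m(v)\varphi(t_v)$$

is nonnegative by convexity. For the remaining short nodes it equals $w_v(u\cdot\Delta_v)^2$. Its sum over all internal nodes inside A telescopes to a sum over the leaves z:

$$\sum_z m(z)\varphi(t_z)\le4Ks\sum_z m(z)|t_z|\le8Ks\sqrt{m\,g(A)}\le4K^2s^2m .$$

The middle step applies (2) to the union of the leaves with $t_z>0$ and to the union of those with $t_z<0$. Therefore $M\le M/2+4K^2s^2$. □

### 2.2 An entropy inequality for trees of regular cuts

In this subsection we fix a finite tree of θ-regular cuts, in one of two cases.

**(L)** μ is log-concave with mean 0 and covariance $\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, and every node has at least θ times the mass of its parent.

**(B)** μ is any distribution on the unit ball, and we set $\lambda_1=\dots=\lambda_d=1/d$.

We write Ent for Shannon entropy. For a probability distribution ν on the leaves, $\nu(v)$ is the total probability of the leaves inside v.

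**Lemma 2.4** *In case (L) or (B), let $\rho>0$, and suppose that $\rho^2\nu(v)\le g(v)$ for every node v. Then*

$$\mathrm{Ent}(\nu)\le R(\rho)+C\,N(\rho).$$

Proof. Write $N=N(\rho)$.

*Step 1: Levels.* The *level* of a node v is the least integer $i\ge0$ such that $\nu(y)\le2^im(y)$ for $y=v$ and for all ancestors y of v. The root has level 0, and levels do not decrease down the tree. Let $U_i$ be the union of the nodes of level at least i. For $i\ge1$ the topmost such nodes satisfy $\nu(y)>2^{i-1}m(y)$. So $m(U_i)\le2^{1-i}$ for all i.

Apply Lemma 2.3 to these topmost nodes in each coordinate direction. The total decrease of the error along a direction is also at most the second moment in that direction. With (R1), this gives

$$\sum_{\mathrm{level}(v)=i,\ \delta_v\le s}g(v)\ \le\ C\sum_j\min\Big(\int_{U_i}x_j^2\,d\mu,\ s^2m(U_i)\Big).$$

In case (L), Hölder's inequality gives $\int_{U_i}x_j^2\,d\mu\le C2^{-3i/4}\lambda_j$. In case (B), the right side is at most $Cm(U_i)\min(1,ds^2)$. In both cases,

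$$\sum_{\mathrm{level}(v)=i,\ \delta_v\le s}g(v)\ \le\ C\,2^{-i}s^2N\qquad\text{for }s\ge2^{i/8}\rho. \tag{5}$$

*Step 2: A representative of each leaf.* For a leaf z and $i\ge0$, define a point $a_i(z)$ as follows. If z has level at most i, let $a_i(z)=c(z)$. Otherwise let y be the first node of level greater than i on the path to z, let $\hat y$ be its parent, and let

$$a_i(z)=(1-\theta/2)\,c(y)+(\theta/2)\,c(\hat y).$$

The representative of z is

$$\xi(z)=\sum_{i\ge0}2^{-i/4}a_i(z).$$

Let Z be a random leaf with law ν. Let $Y=\xi(Z)+\rho G$, where G is an independent standard Gaussian vector. Then

$$\mathrm{Ent}(\nu)=I(Z;Y)+\mathrm{Ent}(Z\mid Y),$$

and we bound the two terms in turn.

*Step 3: The mutual information.* Put $W_j=\max(\lambda_j,\rho^2)$ and $\|x\|_W^2=\sum_jx_j^2/W_j$. The Gaussian channel bound [4] gives

$$I(Z;Y)\le\frac12\sum_j\log\Big(1+\frac{\mathbb E\,\xi_j(Z)^2}{\rho^2}\Big)\le R(\rho)+\frac12\,\mathbb E\|\xi(Z)\|_W^2 . \tag{6}$$

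We claim that $\mathbb E\|a_i(Z)\|_W^2\le C2^{i/4}N$. In case (B) this is immediate, since $\|x\|_W^2\le N$ on the unit ball.

In case (L), let $M(x)$ be the maximum of $\|c(v)\|_W$ over the nodes v containing x. Doob's inequality and the moment bound give

$$\|M\|_{L^8(\mu)}^2\le C\sum_j\lambda_j/W_j=CN .$$

Fix i. The nodes y in the definition of $a_i$, together with the leaves of level at most i, partition the space. Each cell y of this partition has $\nu(y)\le2^im(y)/\theta$, because either y or its parent has level at most i. Let f be the function equal to $\nu(y)/m(y)$ on each cell y. Then $\int f\,d\mu=1$ and $f\le2^i/\theta$. The point $a_i$ depends only on the cell, and $\|a_i\|_W\le M$ throughout that cell. Hence

$$\mathbb E\|a_i(Z)\|_W^2\le\int fM^2d\mu\le\|f\|_{4/3}\,\|M\|_8^2\le C2^{i/4}N,$$

as claimed.

Since $\sum_i2^{-i/4}2^{i/8}<\infty$, Minkowski's inequality gives $\mathbb E\|\xi(Z)\|_W^2\le CN$. By (6), $I(Z;Y)\le R(\rho)+CN$.

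*Step 4: Reading a cut from the representative.* Let v be an internal node of level i, and let $z\subset v$ be a leaf. For $j<i$, the point $a_j(z)$ depends only on v. For $j\ge i$, it lies in the closed half-space of $H_v$ that contains z, as the three possible cases show.

- If $a_j(z)=c(z)$, this is clear.
- If $\hat y=v$, then $a_j(z)$ is within $\theta\delta_v/2$ of $c(y)$. So it is on the side of y, at distance at least $\theta\delta_v/2$ from $H_v$.
- If $\hat y$ is strictly below v, then $c(y)$ and $c(\hat y)$ are both on the side of z. So $a_j(z)$ is on that side, at distance at least $(\theta/2)\,\mathrm{dist}(c(\hat y),H_v)$.

Let $h_v$ be the signed distance from $H_v$. Since the terms with $j<i$ depend only on v, there is an affine function $\ell_v$ with unit gradient such that

$$\ell_v(\xi(z))=\sum_{j\ge i}2^{-j/4}\,h_v(a_j(z))\qquad\text{for all leaves }z\subset v.$$

Every term of this sum is zero or has the sign of the side containing z.

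Let $h_v^*(z)$ be the least distance from $H_v$ to the centroid of a node of level i strictly below v on the path to z. Set it to ∞ if there is no such node. Keeping only the term $j=i$, we get

$$|\ell_v(\xi(z))|/\rho\ \ge\ b\min\big(\theta\delta_v,\ h_v^*(z)\big),\qquad b=\frac{\theta\,2^{-i/4}}{2\rho}. \tag{7}$$

Let $t\le\theta\delta_v$. Among the nodes of level i strictly below v whose centroids are within t of $H_v$, take the topmost ones. In each child of v, their union also has its centroid within t of $H_v$, so (R2) bounds its mass. Each of these nodes satisfies $\nu\le2^im$. Thus

$$\nu\{z\subset v:\ h_v^*(z)\le t\}\le\frac{2^{i+1}w_v\,t}{\theta\delta_v}. \tag{8}$$

*Step 5: The conditional entropy.* Given Y, walk down from the root at random. At v, go to the positive side with probability $1/(1+e^{-\ell_v(Y)/\rho})$, and otherwise to the negative side. Let $Q(z\mid Y)$ be the probability of reaching z. Using $\log(1+x)\le x$ and $\mathbb Ee^{u\cdot G}=\sqrt e$ for unit vectors u, we obtain

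$$\mathrm{Ent}(Z\mid Y)\le\mathbb E[-\log Q(Z\mid Y)]\le\sqrt e\sum_v\varepsilon_v,\qquad \varepsilon_v=\sum_{z\subset v}\nu(z)\,e^{-|\ell_v(\xi(z))|/\rho}.$$

Clearly $\varepsilon_v\le\nu(v)\le g(v)/\rho^2$. If v has level i, then (7) and (8) also give

$$\varepsilon_v\le\nu(v)e^{-b\theta\delta_v}+\int_0^\infty be^{-bt}\,\frac{2^{i+1}w_vt}{\theta\delta_v}\,dt\ \le\ C\,2^{5i/4}\,\frac{\rho\,g(v)}{\delta_v^3}.$$

Here we used $e^{-x}\le6/x^3$, $\nu(v)\le g(v)/\rho^2$ and $w_v\le g(v)/\delta_v^2$. With $s_i=2^{5i/12}\rho$, the two bounds combine to

$$\varepsilon_v\le C\rho^{-2}g(v)\min\big(1,(s_i/\delta_v)^3\big).$$

Group the nodes of level i according to the least integer $l\ge0$ with $\delta_v\le2^ls_i$. By (5),

$$\sum_{\mathrm{level}(v)=i}\varepsilon_v\le C\rho^{-2}\sum_{l\ge0}8^{-l}\,2^{-i}\,4^ls_i^2N\le C\,2^{-i/6}N .$$

Summing over i gives $\mathrm{Ent}(Z\mid Y)\le CN$. □

We choose ν by the max-flow min-cut construction on a tree, as in the proof of Frostman's lemma.

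**Lemma 2.5** *In case (L) or (B), let τ be the largest value of g on a leaf. There is a partition $\mathcal P$ of the space into nodes such that $\Phi=\sum_{v\in\mathcal P}g(v)$ satisfies $\Phi\le g(\mathbb R^d)$ and*

$$\log(\rho^2/\tau)\le R(\rho)+CN(\rho)\qquad\text{whenever }0<\rho^2\le\Phi .$$

Proof. Define $F(z)=g(z)$ for leaves. For a node v with children $v',v''$, define $F(v)=\min(g(v),F(v')+F(v''))$. Unfolding the recursion gives a partition $\mathcal P$ with $\Phi=F(\mathbb R^d)$.

Suppose $\Phi>0$. Give the root probability 1, and divide the probability of each node between its children in proportion to F. By induction, $\Phi\,\nu(v)\le F(v)\le g(v)$ for every node, so Lemma 2.4 applies. Every leaf has probability at most $\tau/\rho^2$, so $\mathrm{Ent}(\nu)\ge\log(\rho^2/\tau)$. □

### 2.3 A constant approximation ratio for log-concave data

The lower bound on the optimum rests on the solution of Bourgain's slicing problem, which we use in its equivalent form for log-concave densities.

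**Theorem 2.1 ([10])** *There is an absolute constant L such that every log-concave density on $\mathbb R^j$ with covariance matrix Σ is at most $L^j(\det\Sigma)^{-1/2}$.*

The next lemma combines this with Shannon's lower bound. The connections of slicing with entropy and with rate-distortion theory are known; see [2, 13].

**Lemma 2.6** *If μ is log-concave with covariance eigenvalues $\lambda_j$, then $\mathrm{OPT}_k\ge cD(r_k)$.*

Proof. Use the principal axes as coordinates. Let $e_j$ be the total error of a k-clustering along the j-th axis, and put $K=2\pi eL^2$. For a set J of coordinates, Theorem 2.1 shows that the marginal on J has differential entropy at least $\frac12\sum_{j\in J}\log(\lambda_j/L^2)$. Its conditional entropy given the cluster is at most $\frac12\sum_{j\in J}\log(2\pi e\,e_j)$. The two entropies differ by at most $\log k$. Taking $J=\{j:\lambda_j>Ke_j\}$, we get

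$$\sum_j\log_+\frac{\lambda_j}{Ke_j}\le2\log k .$$

The function $t+r_k^2\log_+(\lambda_j/t)$ of $t>0$ is least at $t=\min(\lambda_j,r_k^2)$. Evaluating it at $t=Ke_j$ and summing over j gives

$$K\sum_je_j+2r_k^2\log k\ \ge\ D(r_k)+2r_k^2R(r_k).$$

Since $R(r_k)=\log k$, the lemma follows. □

We can now prove the main result.

**Theorem 2.2** *For every $\beta\in(0,1]$ there are constants $C,C'$ with the following property. For every d, every log-concave μ on $\mathbb R^d$ and every k, each β-admissible run satisfies*

$$\mathrm{TD}_k\le C\,D(r_k)\le C'\,\mathrm{OPT}_k,$$

*where D and $r_k$ are formed from the covariance eigenvalues of μ.*

Proof. The second inequality is Lemma 2.6. For $k=1$ we have $\mathrm{TD}_1=D(r_1)$, so let $k\ge2$. After a translation and a rotation, Lemma 2.2(b) puts the tree of the run in case (L). Take τ, $\mathcal P$ and Φ from Lemma 2.5, and let $\rho^2=\Phi$. Since μ has a density, $\rho>0$. Also $\rho^2\le g(\mathbb R^d)\le\lambda_1$, so $N(\rho)\ge1$.

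The total error of $\mathcal P$ along the j-th axis is at most $\lambda_j$. By Lemma 2.2(a) it is also at most $16\Phi$. The leaves refine $\mathcal P$, so

$$\mathrm{TD}_k\le16D(\rho). \tag{9}$$

Next we bound k. Let $z^*$ be a leaf with $g(z^*)=\tau$, and let z be any leaf. When the parent of z was chosen, some current cell B contained $z^*$, and $g(B)\ge\tau/2$ by (3). So the parent had error at least $\beta\tau/2$. By Lemma 2.2(b), $\mathrm{Error}(z)\ge c\tau$. Summing over the leaves and using (9),

$$k\le C\,\mathrm{TD}_k/\tau\le CN(\rho)\,\rho^2/\tau .$$

Lemma 2.5 and $N(\rho)\ge1$ now give

$$R(r_k)=\log k\le R(\rho)+C_1N(\rho)$$

for a constant $C_1$. If $\rho>r_k$, then (4) yields $D(\rho)\le e^{2C_1}D(r_k)$. If $\rho\le r_k$, then $D(\rho)\le D(r_k)$. In both cases (9) completes the proof. □

Since the theorem tolerates inexact choices, it passes to finite samples.

**Theorem 2.3** *There is an absolute constant C such that the following holds. Draw $n\ge(2dk)^C$ independent points from a log-concave density on $\mathbb R^d$. On these points, repeatedly cut a cluster of largest error. Use either an optimum 2-clustering, or the cut of largest normal gain perpendicular to the principal axis of the cluster. With probability at least $1-n^{-1/4}$, the resulting k-clustering has at most C times the error of an optimum k-clustering of the points.*

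Proof. Normalize the underlying distribution μ to have mean 0 and $\lambda_1=1$. Let $\mu_n$ be the empirical distribution, and let $\mathcal C$ be the class of intersections of at most k open or closed half-spaces. This class cuts out at most $(2n)^{(d+1)k}$ subsets of n points. By symmetrization, every monomial φ of degree at most two satisfies

$$\mathbb E\sup_{A\in\mathcal C}\Big|\int_A\varphi\,d(\mu_n-\mu)\Big|\le C\sqrt{dk\log(2n)/n}.$$

By Markov's inequality, with probability at least $1-n^{-1/4}$ all these suprema are at most $\eta=n^{-1/8}$. Assume this event.

For $A\in\mathcal C$, compare the values of

$$\mathrm{Error}_u(A)=\int_A(u\cdot x)^2-\Big(\int_Au\cdot x\Big)^2\Big/m(A)$$

under the two measures. If $\mu(A)\le\sqrt\eta$, both are at most $C\eta^{1/4}+d\eta$, by the Cauchy–Schwarz inequality. Otherwise they differ by at most $Cd\sqrt\eta$. Since optimum clusterings are Voronoi partitions, it follows that the errors, normal gains and values of g of all cells of the run agree under the two measures to within $\varepsilon=Cd^2\eta^{1/4}$. The two values of $\mathrm{OPT}_k$ agree to within $k\varepsilon$.

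We have $r_k\ge1/k$, so Lemma 2.6 gives $\mathrm{OPT}_k(\mu)\ge ck^{-2}$. Take the exponent in the hypothesis so large that ε is a sufficiently small multiple of $1/(dk^3)$.

Now regard the run as a run on μ. The chosen cell A has at least half the largest current error, so $\mathrm{Error}(A)\ge ck^{-3}$. By Lemma 2.2(a), $g(A)\ge c/(dk^3)$, and either kind of cut has normal gain at least $g(A)/16-3\varepsilon\ge g(A)/32$. The run is therefore 1/32-admissible for μ. Theorem 2.2 bounds its error under μ, and the additive term $k\varepsilon$ is absorbed into the constant. □

### 2.4 Arbitrary point sets

Without log-concavity, the gain of a cell no longer bounds its error along a direction up to a constant. It still bounds the tails, and Lemma 2.1 supplies regularity when the cuts are exact.

**Theorem 2.4** *Let μ be any distribution on a unit ball in $\mathbb R^d$, for example a finite point set. If a cell of largest gain is always cut by an optimum 2-clustering, then for every k*

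$$\mathrm{TD}_k\le C\,\psi(k),\qquad \psi(k)=k^{-2/d}\Big(1+\frac2d\log k\Big)^{1+2/d},$$

*where C is an absolute constant. The run stops early if the error reaches zero.*

Proof. Center the ball at the origin. We have $\psi(k)\le4\psi(k')$ for $k\le k'\le2k$. So it suffices to prove $\mathrm{TD}_k\le K\psi(k)$ for powers of two, with a large absolute constant K. The case $k=1$ is clear.

Assume the bound for k, and consider the tree with 2k leaves. By Lemma 2.1 we are in case (B). Take τ, $\mathcal P$ and Φ from Lemma 2.5. By (3), each of the last k cuts gained at least $\tau/2$. Hence

$$\tau\le2\,\mathrm{TD}_k/k\le2K\psi(k)/k. \tag{10}$$

For a fixed vector x and a uniformly random sign vector $\zeta\in\{\pm1\}^d$, the Paley–Zygmund inequality gives $|\zeta\cdot x|\ge|x|/\sqrt2$ with probability at least 1/12. For fixed ζ and $y>0$, (2) gives

$$\mu\{x\in v:\ |\zeta\cdot(x-c(v))|>y/\sqrt2\}\le4d\,g(v)/y^2 .$$

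So the points at distance more than y from the centroid of their cell in $\mathcal P$ have mass at most $48d\Phi/y^2$. Put $t=\min(1,d\Phi)$. If $t=0$, the error is zero. Otherwise, integrating over $0\le y\le2$ yields

$$\mathrm{TD}_{2k}\le C\,t\log(e/t). \tag{11}$$

Apply Lemma 2.5 with $\rho^2=t/d$. Here $R(\rho)=\frac d2\log(1/t)$ and $N(\rho)=d$, so $t^{1+d/2}\le d\,e^{Cd}\tau$. With (10), this gives

$$t\le CK^{2/3}\,k^{-2/d}\Big(1+\frac2d\log k\Big)^{2/d}.$$

Since $t\log(e/t)$ is increasing on $(0,1]$, it is at most $\max(t,k^{-2/d})(1+\frac2d\log k)$. So (11) gives $\mathrm{TD}_{2k}\le CK^{2/3}\psi(k)$. For large K this is at most $K\psi(2k)$. □

By Lemma 2.6, the uniform distribution on the unit ball has $\mathrm{OPT}_k\ge ck^{-2/d}$. Thus the bound of Theorem 2.4 exceeds the best possible worst-case bound by a factor at most cubic in one plus the number of bits per coordinate, whatever the dimension.

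## 3 Concluding Remarks

For log-concave data, repeated 2-clustering loses only a constant factor, and a single tree achieves this for all k at once. For arbitrary point sets no such ratio exists, but exact cuts still give the dimension-free bound of Theorem 2.4. The constants in our proofs are very large, and we have not tried to optimize them. We have not determined whether the logarithmic factor in Theorem 2.4 can be removed while keeping the constant independent of d. Nor have we analyzed trees that use the exact 3- and 4-clustering algorithms of [7] at each node.
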